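# Transfer with an Unknown Density-Ratio: Minimax Rates, Structured Data, and Tuning-free Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A density-ratio $f=dQ/dP$ is usually estimated in order to recover a target expectation $\mathbb E_Q\,g$ from labeled source data, and the usual guarantee for this task is the error made in estimating $f$. We determine the minimax rate of the task itself when only $f$ is regular: $g$ is any bounded function, and $P$ is any distribution on a space of covering dimension $d$. For a $\beta$-Hölder ratio, $N$ labeled source points, $n$ unlabeled target points, and $m=n\wedge N$, the rate is, up to constants,

$$m^{-1/2}+\Big(N\log\big(e+mN^{-2\beta/d}\big)\Big)^{-\beta/d}.$$

This is polynomially faster than the rate for estimating $f$. Weights with no tuning parameter attain it up to the logarithm.

We also treat arbitrary classes of ratios. The target sample can be labeled so that it behaves like a labeled sample from $Q$, at a cost linear in the Rademacher complexity of the class. For equal sample sizes, the resulting exponent is optimal for every convex class bounded away from $0$ and $\infty$.

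## 1 INTRODUCTION

Under covariate shift, labeled data come from a source $P$, while performance is measured under a target $Q$ from which only unlabeled data are available. The target risk of a predictor is $\mathbb E_Q\,g=\mathbb E_P\,fg$, where $g(x)$ is its expected loss at $x$ and $f=dQ/dP$. The function $g$ is seen only through source labels, and it can be very irregular. This identity is a main reason for estimating density-ratios.

Kpotufe [1] showed that, for $\beta\le1$, a $\beta$-Hölder ratio can be estimated in $L_{1,P}$ at the optimal rate $m^{-\beta/(2\beta+d)}$, up to logarithms. The rate involves only the intrinsic dimension $d$ and needs no smoothness of $P$ or $Q$. He connects it to applications through the inequality (his Proposition 1)

$$|\mathbb E_P\,g\hat f-\mathbb E_Q\,g|\le\|\hat f-f\|_{1,P}\qquad\text{for }|g|\le1. \tag{1}$$

Along this route, accuracy $\varepsilon$ takes about $\varepsilon^{-2-d/\beta}$ points from *each* distribution. We ask what the application itself requires, in the same generality.

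**Results.**

- We find the minimax rate for $\mathbb E_Q\,g$, up to constants, for every $\beta>0$ and all $n,N$. Only $O(\varepsilon^{-2})$ target points are needed, whatever the dimension. The rate is parametric as soon as $\beta\ge d/2$. For a Lipschitz ratio with $d=2$ it is $m^{-1/2}$, where (1) gives $m^{-1/4}$.
- A sharper analysis of the same weights cannot close the gap. When $n\le N$, inequality (1) is tight up to logarithms for *every* rate-optimal $\hat f$.
- A procedure that knows neither $\beta$, $d$, nor a bound on $f$ is optimal up to a logarithm.
- For any class $\mathcal W$ containing $f$, the extra cost of agnostic learning under covariate shift is at most of the order of the Rademacher complexity of $\mathcal W$ on the source sample. We give a corresponding lower bound for convex classes.

**Paper outline.** Section 2 relates these results to earlier work. Section 3 gives the setting and a basic imputation device. The theorems are stated in Section 4, and the upper bounds are proved in Section 5. The appendix contains the lower bounds and the remaining proofs.

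## 2 DETAILED OVERVIEW AND PRIOR WORK

**Estimating the ratio.** The rate of [1] was extended to all $\beta$, without logarithms and for Lebesgue densities, by Holzmann and Meister [2]. Learning bounds in terms of the error of the weights go back at least to [3]. Bickel and Ritov [4] showed that a rate-optimal function estimate cannot serve all bounded linear functionals at the parametric rate. Proposition 1 is a quantitative version of that fact for our setting.

**Regularity of $g$.** Most faster rates assume something about $g$, as in kernel mean matching [5] and minimax balancing [6]. Suppose that $g$ is $\alpha$-Hölder, $n\asymp N$, and $P$ has a sufficiently smooth density that is bounded below. Higher-order influence functions then attain $N^{-1/2}+N^{-2(\alpha+\beta)/(2(\alpha+\beta)+d)}$ [7]. For densities that are only bounded above and below, the estimators of [8, 9] have a leading bias of roughly $N^{-(\alpha+\beta)/d}$.

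The exponent $\beta/d$ and the threshold $\beta=d/2$ are thus anticipated by that work. Theorem 1 removes all conditions on $g$ and on the density, allows unequal sample sizes, and gives matching bounds. For $\beta<d/2$ and $n=N$, it shows that the rate of [7] at $\alpha=0$ is unattainable for arbitrary $P$, and also that $N^{-\beta/d}$ can be beaten.

**Regularity of $f$ alone.** Kim et al. [10] observed that a predictor whose residuals are uncorrelated with all candidate ratios transfers to all the corresponding targets. Our upper bounds use this principle. The distribution-free sample complexity of finding such a predictor is characterized in [11] up to factors polynomial in $1/\varepsilon$. In our problem such factors change the rate. For kernel classes there are online guarantees [12].

Wang and Shah [13] obtain root-$N$ inference for arbitrary $g$ under a sparse logistic propensity model, imputing values by moment matching. Procedure 2 has a similar matching step. Combining it with an average over subsamples lets us treat any class without estimating the ratio.

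**Lower bounds.** Hardness of adaptation on large finite domains is shown in [14]. Closest to our lower bounds is the work of Zeng et al. [15], who use moment matching for treatment effects with unrestricted discrete covariates. The polynomial method behind the $N\log N$ effect is developed in, e.g., [16]. Here the argument must also track the size of the perturbation of $f$ and the two sample sizes separately. This produces the quantity inside the logarithm.

## 3 PRELIMINARIES

### 3.1 Data and Distributions

We observe i.i.d. pairs $(X_i,Y_i)_{i\le N}$ with $X_i\sim P$ and $Y_i\in[-1,1]$. Independently, we observe i.i.d. points $X'_1,\dots,X'_n\sim Q$, where $dQ=f\,dP$. The goal is to estimate

$$\theta=\mathbb E_Q\,g,\qquad g(x)=\mathbb E[Y\mid X=x].$$

The law of $Y$ given $X$ is unrestricted. Write $m=n\wedge N$. Estimators may be randomized.

**Definition 1** (as in [1])**.** A metric space $(\mathcal X,\rho)$ of diameter at most 1 has *covering dimension* $d$ if, for each $r\in(0,1]$, it is covered by at most $C_0r^{-d}$ balls of radius $r$.

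Let $\ell=\lceil\beta\rceil-1$ and $b=\beta/d$. Write $\|f\|_\beta\le\lambda$ if $f$ and its partial derivatives up to order $\ell$ are bounded by $\lambda$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $\lambda$. For $\beta\le1$ this makes sense on any metric space.

**Assumption 1.** $P$ is supported on a space $\mathcal X$ of covering dimension $d$, and one of the following holds.

- (a) $\beta\le1$, $\mathcal X$ is a known metric space, and $\|f\|_\beta\le\lambda$.
- (b) $\beta>0$, $\mathcal X$ is an unknown subset of $[0,1]^D$ with the sup metric, $d\le D$, and $f$ extends to $[0,1]^D$ with $\|f\|_\beta\le\lambda$.

Under this assumption, constants $c,C>0$ depend only on $\beta,d,C_0,\lambda$, and on $D$ in case (b).

For general classes we use two complexity measures. All classes are assumed pointwise measurable with an integrable envelope, so that suprema are measurable.

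**Definition 2.** For a class $\Phi$ of functions of $(x,y)$, let

$$\mathfrak R_k(\Phi,P)=\sup\ \mathbb E\sup_{\phi\in\Phi}\Big|\frac1k\sum_{i\le k}\epsilon_i\phi(X_i,Y_i)\Big|.$$

The $\epsilon_i$ are independent fair signs, and the outer supremum is over all laws of $(X,Y)$ with $X\sim P$. This quantity is nonincreasing in $k$.

**Definition 3.** A class $\mathcal W$ *$\gamma$-shatters* $x_1,\dots,x_K$ if there are levels $a_j$ such that, for every $u\in\{\pm1\}^K$, some $w\in\mathcal W$ has $u_j(w(x_j)-a_j)\ge\gamma$ for all $j$. The supremum of such $K$ is $\mathrm{fat}_\gamma(\mathcal W)$.

### 3.2 Basic Estimator

Two of our procedures label a target point by placing it in a list of source points.

**Definition 4** (Imputed labels)**.** A *rule* $A$ is a measurable map from lists $(x_t,y_t)_{t\le k+1}$ to lists $(A_t)_{t\le k+1}$, such that $A_t$ does not depend on $y_t$.

Fix a *pool* of $2k$ source pairs $Z_1,\dots,Z_{2k}$. For a permutation $\pi$ and a position $t\le k+1$, insert $x$ at position $t$ in the list $Z_{\pi(1)},\dots,Z_{\pi(k)}$, and let $A^{\pi,t}(x)$ be the $t$-th output. The *imputed labels* are

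$$\hat Y_j=A^{\pi_j,t_j}(X'_j),\qquad j\le n,$$

where the $(\pi_j,t_j)$ are independent and uniform.

## 4 MAIN RESULTS

### 4.1 Rates for Hölder Ratios

Define

$$\Lambda=e+mN^{-2\beta/d},\qquad r(n,N)=m^{-1/2}+(N\log\Lambda)^{-\beta/d}.$$

**Theorem 1** (Minimax rate)**.** *Let $\beta>0$ and $n,N\ge1$.*

*(i) There is an estimator with $\mathbb E|\hat\theta-\theta|\le C\,r(n,N)$ whenever Assumption 1 holds.*

*(ii) Let $\mathcal X=[0,1]^d$ and $\lambda\ge\lambda_0(\beta,d)$. Every estimator has $\mathbb E|\hat\theta-\theta|\ge c\,r(n,N)$ for some distributions satisfying Assumption 1. The same lower bound holds for the excess target risk of any learner that chooses between the two constant classifiers $\pm1$.*

**Remark 1.** Let $\beta<d/2$. For $n\le N^{2\beta/d}$ the rate is $n^{-1/2}$, as if the target points were labeled. Once $n$ exceeds $N^{2\beta/d}$ by a fixed power of $N$, the rate is $(N\log N)^{-\beta/d}$. The proof shows that even knowing $Q$ does not improve it.

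Optimal estimates of $f$ do not give optimal weights.

**Proposition 1.** *In the setting of Theorem 1(ii), let $\hat f$ be computed from the two unlabeled samples. Suppose $\mathbb E\|\hat f-f\|_{1,P}\le\varepsilon$ throughout the model, where $n\ge3$ and $n^{-\beta/(2\beta+d)}\le\varepsilon\le c/\log n$. Then, for some $P,Q$ in the model and some fixed $g$ with $|g|\le1$,*

$$\mathbb E\,|\mathbb E_P\,g\hat f-\mathbb E_Q\,g|\ge c\,(n\varepsilon^2\log n)^{-\beta/d}.$$

If $\varepsilon$ equals $n^{-\beta/(2\beta+d)}$ up to logarithms, so does the right side.

### 4.2 Tuning-free Weights

The next rule passes each label on to nearby points in a way that preserves low-degree polynomials. The elimination step is a form of recombination [17].

> **Procedure 1 (Elimination).**
>
> SETUP. Let $k=\lfloor N/2\rfloor$. In case (a), let $v(x)=1$. In case (b), let $v(x)$ list the monomials of degree at most $\lfloor D/2\rfloor$. Let $q$ be the length of $v$.
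>
> RULE. Start with $x_1,\dots,x_{k+1}$ active and with the zero matrix $H$. While at least $2q$ points are active, perform the following round.
>
> 1. Among the active points not yet grouped in this round, find one whose $(2q-1)$-th nearest neighbor among them is closest. Group it with these $2q-1$ neighbors. Repeat until fewer than $2q$ points are left.
> 2. In each group, choose among the vectors $v(x_j)$ a basis of their span with maximal volume. For every other point $x_i$ of the group, write $v(x_i)=\sum_jH_{ij}v(x_j)$ in this basis and deactivate $x_i$.
>
> Output $A_j=\sum_iH_{ij}y_i$. Ties are broken by index.
>
> ESTIMATE. Return $\hat\theta=n^{-1}\sum_j\hat Y_j$.

The matrix $H$ has zero diagonal and ignores the labels. So $A$ is a rule, and $\hat\theta$ is a weighted sum of source labels, with weights that may be negative. In case (a) only distances between data points are used.

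**Theorem 2.** *Under Assumption 1, for $N\ge2$, Procedure 1 satisfies*

$$\mathbb E|\hat\theta-\theta|\le C\big(m^{-1/2}+N^{-\beta/d}\big).$$

### 4.3 General Classes of Ratios

Now let $\mathcal X$ be any measurable space with measurable singletons. Suppose only that $f=w/\mathbb E_Pw$ for some $w$ in a known class $\mathcal W$ of nonnegative functions. Let the labels lie in a finite set $\mathcal Y$, and let $\mathcal L$ be a class of losses $l(x,y)\in[-1,1]$. The target risk $\mathbb E_Q\,l$ uses the same law of $Y$ given $X$ as the source.

> **Procedure 2 (Relabeling).**
>
> SETUP. Let $k=\lfloor N/3\rfloor$ and $\mathcal{WL}=\{wl:w\in\mathcal W,\ l\in\mathcal L\}$. Let $P_k$ be the empirical measure of $k$ source pairs. Use $2k$ other pairs as the pool.
>
> RULE. Given $x_1,\dots,x_{k+1}$, output the first $a\in\mathcal Y^{k+1}$ minimizing
> $$\sup_{\phi\in\mathcal{WL}}\Big|\frac1{k+1}\sum_t\phi(x_t,a_t)-P_k\phi\Big|.$$

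**Theorem 3.** *For $N\ge3$, the labels imputed by Procedure 2 satisfy*

$$\mathbb E\sup_{l\in\mathcal L}\Big|\frac1n\sum_{j\le n}l(X'_j,\hat Y_j)-\mathbb E_Q\,l\Big|\le\frac{8\,\mathfrak R_k(\mathcal{WL},P)}{\mathbb E_Pw}+2\,\mathfrak R_n(\mathcal L,Q).$$

*In particular, $\theta$ can be estimated with expected error at most $8\mathfrak R_k(\mathcal W,P)/\mathbb E_Pw+2n^{-1/2}$.*

Thus every class with Rademacher complexity $O(N^{-1/2})$ gives the parametric rate for arbitrary bounded $g$.

**Corollary 1** (Agnostic transfer)**.** *Suppose $f\in\mathcal W$ and $\mathcal W$ is bounded by $F$. Let $\mathcal L$ be the 0-1 losses of a class of binary classifiers of VC dimension $V\ge1$. Empirical risk minimization on $(X'_j,\hat Y_j)_{j\le n}$ has expected excess target risk at most a universal constant times*

$$\mathfrak R_k(\mathcal W,P)+F\sqrt{V/N}+\sqrt{V/n}.$$

*Under Assumption 1 this is at most $C(\sqrt{V/m}+N^{-\beta/d})$, with an extra $\log N$ on the last term when $\beta=d/2$.*

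Let $\mathcal R_{\mathcal W}(n,N)$ be the minimax value of $\mathbb E|\hat\theta-\theta|$ over all $P$, all $w\in\mathcal W$, and all laws of $Y\in[-1,1]$ given $X$.

**Theorem 4.** *Let $\mathcal W$ be nonempty and convex, with values in $[1/F,1]$. There are $c,C_1>0$, depending only on $F$, such that*

$$\mathrm{fat}_\gamma(\mathcal W)\ge C_1\max\big\{\gamma^{-2},\,(n+N)\log(e+n\gamma^2)\big\}\quad\Longrightarrow\quad\mathcal R_{\mathcal W}(n,N)\ge c\gamma .$$

**Corollary 2.** *For such a class, let $p=\limsup_{\gamma\to0}\log(1+\mathrm{fat}_\gamma(\mathcal W))/\log(1/\gamma)$. Then*

$$\limsup_{N\to\infty}\frac{\log\mathcal R_{\mathcal W}(N,N)}{\log N}=-\frac1{\max(p,2)}.$$

## 5 ANALYSIS

### 5.1 From Lists to Populations

Leave-one-out arguments control the mean error of a rule over samples. We need to control the absolute value of a signed error, uniformly over a class. Averaging over subsamples, as for Hoeffding's U-statistics [18], achieves this.

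Given the pool, let $\hat P^{\pi,t}$ be the law of $(X,Y,A^{\pi,t}(X))$ for a fresh source pair. Let $\hat P$ be its average over $(\pi,t)$. Let $\hat P^{\pi,t}_k$ be the empirical version of $\hat P^{\pi,t}$ on the left-out pairs $Z_{\pi(k+1)},\dots,Z_{\pi(2k)}$. Given the other $k$ pairs, this is the empirical measure of $k$ i.i.d. draws from $\hat P^{\pi,t}$.

**Lemma 1.** *For any class $\Phi$ of functions $\phi(x,y,a)$,*

$$\mathbb E\sup_\Phi|\hat P\phi|\le\mathbb E\sup_\Phi\Big|\frac1{k+1}\sum_{t\le k+1}\phi\big(Z_t,A_t(Z_1,\dots,Z_{k+1})\big)\Big|+\operatorname*{avg}_{\pi,t}\,\mathbb E\sup_\Phi\big|(\hat P^{\pi,t}_k-\hat P^{\pi,t})\phi\big|.$$

*Proof.* Draw $\pi$, $t$, and a left-out pair uniformly, and insert that pair at position $t$. The resulting list $S$ is a uniform ordered subsample of size $k+1$, and it is independent of $t$. Hence, for every pool and every $\phi$,

$$\operatorname*{avg}_{\pi,t}\hat P^{\pi,t}_k\phi=\operatorname*{avg}_S\frac1{k+1}\sum_t\phi(S_t,A_t(S)).$$

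Add and subtract this quantity from $\hat P\phi$, and move the supremum inside the averages. Each fixed subsample has the law of $(Z_1,\dots,Z_{k+1})$. □

*Proof of Theorem 3.* Write $\mathfrak R=\mathfrak R_k(\mathcal{WL},P)$. Given $P_k$, apply Lemma 1 to the functions $\phi(x,a)-P_k\phi$ with $\phi\in\mathcal{WL}$, and then average over $P_k$.

The true labels of the list compete in the minimization. So the first term is at most the expected distance between two independent empirical measures of the source, of sizes $k+1$ and $k$. By symmetrization this is at most $4\mathfrak R$. The second term is at most $2\mathfrak R$, because $\hat P^{\pi,t}$ has $X$-marginal $P$. Replacing $P_k$ by the source law costs another $2\mathfrak R$. Therefore

$$\mathbb E\sup_{w,l}\big|\hat P[w(x)l(x,a)]-\mathbb E_P[w(X)l(X,Y)]\big|\le8\mathfrak R .$$

Given the source sample, the pairs $(X'_j,\hat Y_j)$ are i.i.d. with $X$-marginal $Q$. The mean of $l$ under their law is $\hat P[w(x)l(x,a)]/\mathbb E_Pw$, while $\mathbb E_Q\,l=\mathbb E_P[wl]/\mathbb E_Pw$. One more symmetrization proves the first claim.

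For $\theta$, replace each $Y_i$ by a random sign with conditional mean $Y_i$, and take the single loss $l(x,y)=y$. Then $\mathfrak R=\mathfrak R_k(\mathcal W,P)$ and $\mathfrak R_n(\mathcal L,Q)\le n^{-1/2}$. □

### 5.2 Rates for the Elimination Rule

Let $b'=\min(b,1/2)$.

**Lemma 2.** *On every list with $x_i\in\mathcal X$ and $|y_i|\le1$, the rule of Procedure 1 satisfies*

$$\Big|\sum_jf(x_j)(y_j-A_j)\Big|\le Ck^{1-b'},\qquad\sum_jA_j^2\le Ck .$$

*Proof.* Suppose a group is formed while $a\ge2q$ points are ungrouped. Put $r=(2qC_0/a)^{1/d}$. If $r\le1$, some ball of an $r$-cover contains $2q$ of these points, so the chosen group has diameter at most $4r$. This bound is trivial if $r>1$.

By Cramer's rule and maximality of the volume, $|H_{ij}|\le1$. We have $b'd\le\beta$, and in case (b) also $b'd\le D/2$. So on the group, $f$ is within $Cr^{b'd}$ of a linear combination of the entries of $v$. Each deactivated point of the group therefore satisfies

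$$e_i:=\Big|f(x_i)-\sum_jH_{ij}f(x_j)\Big|\le Ca^{-b'}.$$

A round that starts with $s$ active points contributes at most $C\sum_{a\le s}a^{-b'}\le Cs^{1-b'}$ to $\sum_ie_i$. It deactivates at least $q\lfloor s/2q\rfloor\ge s/4$ points. Fewer than $2q$ points are never deactivated, and they have $e_i\le\lambda$. Summing a geometric series gives $\sum_ie_i\le Ck^{1-b'}$. The first claim follows from

$$\sum_jf(x_j)(y_j-A_j)=\sum_iy_i\Big(f(x_i)-\sum_jH_{ij}f(x_j)\Big).$$

A point that is active in $R$ rounds has $|A_j|\le2qR$. At most $(k+1)(3/4)^{R-1}$ points are active in round $R$. This gives the second claim. □

*Proof of Theorem 2.* By Lemma 2, $\mathbb E\,\hat P[a^2]\le C$. Apply Lemma 1 to the single function $\phi=f(x)(y-a)$. The first term is at most $Ck^{-b'}$ by Lemma 2. The second is at most $(\mathbb E\,\hat P\phi^2/k)^{1/2}\le Ck^{-1/2}$.

Given the pool, the $\hat Y_j$ are i.i.d. with mean $\theta-\hat P\phi$ and second moment at most $\lambda\hat P[a^2]$. Their average adds an expected error of at most $Cn^{-1/2}$. □

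### 5.3 Gaining the Logarithm

Theorem 2 proves Theorem 1(i) when $b\ge1/2$. Assume now that $b<1/2$, and that $N$ exceeds a constant, since otherwise the claim is trivial.

We run one pass of stochastic gradient descent on multiscale features. Its mean is an exact spectral filter for every $P$. We sharpen this filter by Chebyshev extrapolation [19]. Extrapolation amplifies fluctuations, so we first split the space into blocks that evolve independently.

Set

$$\kappa=\frac{1-2b}4,\qquad L=\Big\lceil\frac{\log_4\Lambda}{16}\Big\rceil,\qquad B=\lceil N^\kappa\rceil,\qquad\tau=\frac N{4L}.$$

Let $J$ be the least integer with $M:=2^{Jd}\ge NL$, and put $\delta=M^{-b}$. Since $\Lambda\le e+N^{4\kappa}$,

$$\delta\le C(N\log\Lambda)^{-b},\qquad4^L\le4\Lambda^{1/16}\le CN^{\kappa/4}. \tag{2}$$

**Cells and blocks.** Take nested partitions at levels $j=0,\dots,J$, whose cells have diameter at most $C2^{-j}$, with at most $C2^{jd}$ cells meeting $\mathcal X$. In case (b), use dyadic cubes. In case (a), take a $2^{-j}$-cover for each $j$. Attach each point to its nearest center of level $J$, and each center to its nearest center of the preceding level.

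Order the finest cells so that every coarser cell is an interval. Give every source and target point an independent uniform tie-breaker, and order points by finest cell and then by tie-breaker. We keep the notation $x,P,Q$ for the augmented objects. The ratio is unchanged.

Use $B$ source points to cut this order into $B+1$ *blocks*. Their $P$-masses $p_a$ are uniform spacings, so $\mathbb E\sum_ap_a^2=2/(B+2)$. With $p_*=\max_ap_a$, Jensen's inequality gives

$$\mathbb E\sqrt{p_*}\le(2/B)^{1/4}. \tag{3}$$

Until the final proof of this section, we condition on the blocks.

**Lemma 3.** *There is a finite-dimensional feature map $\psi$, built from the cells and blocks alone, such that $\|\psi\|\le1$ and different blocks use disjoint coordinates. Moreover, some $h=\langle u,\psi\rangle$ satisfies*

$$\sup_{\mathcal X}|f-h|\le C\delta,\qquad\|u\|^2\le CNL\delta^2 .$$

*Proof.* A *piece* of level $j$ is the intersection of a level-$j$ cell with a block. Each cut splits at most one cell per level, so at most $C2^{jd}+B$ pieces of level $j$ meet $\mathcal X$.

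Fix a point $x_G$ in each cell $G$. On a piece of a level-$j$ cell $G$, take as features the monomials of degree at most $\ell$ in $2^j(x-x_G)$, or just the constant if $\ell=0$. Multiply them by $c\,2^{-\kappa d(J-j)/2}$, and set them to zero off the piece. For small $c$ we have $\|\psi\|\le1$.

Let $f_j$ equal the Taylor polynomial of $f$ at $x_G$ on each level-$j$ cell $G$, and let $f_{-1}=0$. Then $|f-f_j|\le C2^{-j\beta}$. Hence $f_j-f_{j-1}$ has coefficients of size at most $C2^{-j\beta}$ in the monomials above. Represent $h=f_J=\sum_j(f_j-f_{j-1})$ on the pieces that meet $\mathcal X$. This gives

$$\|u\|^2\le C\sum_{j\le J}2^{\kappa d(J-j)}(2^{jd}+B)2^{-2j\beta}\le C(M^{1-2b}+BM^\kappa)\le CM^{1-2b}.$$

Finally, $M^{1-2b}=M\delta^2$ and $M\le2^dNL$. □

**The estimator.** Start from $\omega_0=0$ and run a unit-rate Poisson clock up to time $L\tau=N/4$. At each ring, take a fresh source pair and update

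$$\omega\leftarrow\omega+\big(Y-\langle\omega,\psi(X)\rangle\big)\psi(X).$$

Let $g_t=\langle\omega_t,\psi\rangle$ and $\bar g_i=\tau^{-1}\int_{i\tau}^{(i+1)\tau}g_t\,dt$.

Let $U_{L-1}$ be the Chebyshev polynomial defined by $U_{L-1}(\cos\vartheta)=\sin(L\vartheta)/\sin\vartheta$, and write $\chi(z)=U_{L-1}(z)/L=\sum_{i<L}c_iz^i$. This formula and the recurrence $U_{i+1}=2zU_i-U_{i-1}$ give

$$\chi(1)=1,\qquad\sum_i|c_i|\le\frac{3^L}L,\qquad\chi(z)^2\le\min\Big\{1,\frac1{L^2(1-z)}\Big\}\ \text{ on }[0,1]. \tag{4}$$

Set $\hat g=\sum_ic_i\bar g_i$. Return $n^{-1}\sum_j\hat g(X'_j)$, clipped to $[-1,1]$.

If the source pairs run out, return 0. This has probability at most $e^{-cN}$, so we may analyze the process with an unlimited supply of pairs.

**Lemma 4** (Bias)**.** $|\langle f,g-\mathbb E\hat g\rangle_P|\le C\delta$.

*Proof.* Define $S\omega=\langle\omega,\psi\rangle\in L_{2,P}$ and $T=SS^*$. The update gives $\frac d{dt}\mathbb Eg_t=T(g-\mathbb Eg_t)$, so $g-\mathbb Eg_t=e^{-tT}g$. Hence $g-\mathbb E\hat g=\varphi(T)g$, where

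$$\varphi(\sigma)=\frac{1-e^{-\tau\sigma}}{\tau\sigma}\,\chi(e^{-\tau\sigma}),\qquad\varphi(0)=1 .$$

By (4), for $\sigma>0$ we have $|\varphi(\sigma)|\le1$ and

$$\sigma\varphi(\sigma)^2\le\frac{1-e^{-\tau\sigma}}{\tau^2\sigma L^2}\le\frac1{\tau L^2}=\frac4{NL}.$$

Thus $\|\varphi(T)S\|^2=\|\varphi(T)T\varphi(T)\|\le4/(NL)$. Since $\varphi(T)$ is self-adjoint and $\|g\|_{2,P}\le1$, the bias is at most

$$\|\varphi(T)f\|_{2,P}\le\|f-h\|_{2,P}+2\|u\|/\sqrt{NL}\le C\delta .\qquad\square$$

**Lemma 5** (Fluctuations)**.** *We have $\mathbb E\|\hat g\|_{2,P}^2\le9^L$ and*

$$\big(\operatorname{Var}\langle f,\hat g\rangle_P\big)^{1/2}\le C4^L\big(N^{-1/2}+\delta\sqrt{p_*}\big).$$

*Proof.* Let $\omega^a,u^a$ be the coordinates belonging to block $a$, and let $\mathbb 1_a$ be its indicator. By Poisson splitting, the processes $\omega^a$ are independent.

An update with prediction $\hat y=\langle\omega,\psi(X)\rangle$ increases $\|\omega\|^2$ by at most

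$$2(Y-\hat y)\hat y+(Y-\hat y)^2=Y^2-\hat y^2 .$$

Taking expectations within a block gives

$$\mathbb E\|\omega^a_t\|^2+\int_0^t\mathbb E\|g_s\mathbb 1_a\|^2_{2,P}\,ds\le tp_a. \tag{5}$$

Summing over blocks yields $\mathbb E\|\bar g_i\|_{2,P}^2\le L$. With (4), this proves the first claim.

Next let $\Delta^a_t=\int_0^t\langle f\mathbb 1_a,g-g_s\rangle_P\,ds$. At each ring, $\langle u^a,\omega^a\rangle$ jumps by $(Y-\hat y)h(X)\mathbb 1_a(X)$. Therefore

$$\Delta^a_t=\langle u^a,\omega^a_t\rangle-\mathcal M^a_t+\int_0^t\langle(f-h)\mathbb 1_a,g-g_s\rangle_P\,ds,$$

where $\mathcal M^a$ is the martingale obtained by compensating these jumps. We bound the three second moments using (5).

- The first is at most $\|u^a\|^2tp_a$.
- The second equals $\int_0^t\mathbb E[(Y-g_s(X))^2h(X)^2\mathbb 1_a(X)]\,ds$, for a fresh pair $(X,Y)$. This is at most $Ctp_a$, since $h$ is bounded.
- The third is at most $C\delta^2(tp_a)^2$, by Cauchy–Schwarz.

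Let $\Delta_t=\sum_a\Delta_t^a$. By independence and Lemma 3, for $t\le N$,

$$\operatorname{Var}\Delta_t\le\sum_a\mathbb E(\Delta_t^a)^2\le C\big(N+N^2L\delta^2p_*\big).$$

Finally, $\langle f,g-\hat g\rangle_P=\tau^{-1}\sum_ic_i(\Delta_{(i+1)\tau}-\Delta_{i\tau})$. Apply the triangle inequality for standard deviations, then (4) and $3^L\sqrt L\le C4^L$. □

*Proof of Theorem 1(i).* Given $\hat g$, the target average has mean $\langle f,\hat g\rangle_P$ and variance at most $\lambda\|\hat g\|_{2,P}^2/n$. Combine Lemmas 4 and 5, and average over the blocks using (2) and (3). This gives

$$\mathbb E|\hat\theta-\theta|\le C\big(\delta+\Lambda^{1/16}m^{-1/2}\big).$$

If $m\le N^{2b}$, then $\Lambda\le e+1$ and we are done. Otherwise $m^{-1/2}\le2N^{-b}\Lambda^{-1/2}$, so the last term is at most $C(N\log\Lambda)^{-b}$. □

## 6 FINAL REMARKS

Regularity of the density-ratio is worth more for transfer than the rate for estimating the ratio suggests. In particular, an optimal choice of bandwidth for $\|\hat f-f\|_{1,P}$ is a poor choice for reweighting.

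Several questions remain. The estimator that gains the logarithm uses $\beta$ and $d$, and we do not know whether this can be avoided. For $n\gg N$, our lower bound uses ratios that come close to zero, so abundant target data may help more when $f$ is bounded below. We have not tracked the dependence on $D$ in case (b). Finally, Procedure 2 need not be computationally efficient for general classes.

## A LOWER BOUNDS

Labels lie in $\{\pm1\}$ throughout. For an arbitrary guess $\hat\sigma\in\{\pm1\}$, we bound from below the worst-case value $R$ of

$$\mathbb E\big[\,|\theta|\,\mathbb 1\{\hat\sigma\ne\operatorname{sign}\theta\}\big].$$

This is the excess target risk of the constant classifier $\hat\sigma$. For $\hat\sigma=\operatorname{sign}\hat\theta$, it is at most $\mathbb E|\hat\theta-\theta|$.

### A.1 A Moment-matching Prior

Write $\mathrm{Po}_k(t)=e^{-t}t^k/k!$.

**Lemma 6.** *There are universal $c_*,C_*>0$ such that, for each integer $L\ge1$, some random pair $(\xi,s)\in[1,3L^2]\times\{\pm1\}$ satisfies $\mathbb E\xi\le C_*$, $\mathbb Es\ge c_*$, and*

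$$\sum_{k\ge1}\big|\mathbb E[s\,\mathrm{Po}_k(\nu\xi)]\big|\le e^{-L}\qquad\text{for }0<\nu\le\frac1{100L}.$$

*Proof.* Take the nodes $\Xi=\{2,3\}\cup\{1^2,2^2,\dots,L^2\}$, with weights

$$\alpha_x=\prod_{x'\in\Xi\setminus\{x\}}\frac{x'}{x'-x}.$$

Lagrange interpolation at 0 gives $\sum_x\alpha_x=1$, and $\sum_x\alpha_xx^r=0$ for $1\le r\le L$. We have

$$\prod_{j\le L,\,j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le2,$$

so $|\alpha_{i^2}|\le12/|(i^2-2)(i^2-3)|$. The weights $\alpha_2,\alpha_3$ are bounded uniformly in $L$, because $\prod_j|1-x/j^2|$ converges to a nonzero limit for $x=2,3$. Hence $\sum_xx|\alpha_x|\le C_*$.

Draw $\xi=x$ with probability proportional to $|\alpha_x|$, and set $s=\operatorname{sign}\alpha_\xi$. Then $\mathbb E\xi\le C_*$ and $\mathbb Es\ge1/C_*$. Also $\mathbb E[s\xi^r]=0$ for $1\le r\le L$. Expanding $e^{-\nu\xi}$ therefore bounds the sum in the lemma by

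$$\sum_{r>L}\frac{(6\nu L^2)^r}{r!}\le\sum_{r>L}(6e\nu L)^r\le e^{-L}.\qquad\square$$

### A.2 Proof of Theorem 4

Let $x_1,\dots,x_K$ be $\gamma$-shattered with levels $a_j$, where $K$ is at least the stated threshold. For each $v\in\mathbb R^K$, one of the $2^K$ shattering functions satisfies $\sum_jv_j(w(x_j)-a_j)\ge\gamma\|v\|_1$. By separation, the convex hull of their value vectors contains the cube $a+[-\gamma,\gamma]^K$. So for each $u\in\{\pm1\}^K$, some $w_u\in\mathcal W$ has $w_u(x_j)=a_j+\gamma u_j$ for all $j$.

Set $\nu=C_2(n+N)/K$ and $L=\lceil\log(e+n\gamma^2)+C_3\rceil$. We choose $C_2$, then $C_3$, then $C_1$ large. In particular, $\nu\le1/(100L)$.

**The priors.** Draw $(\xi_j,s_j)$ i.i.d. from Lemma 6, and independent fair signs $u_j$. Let $\zeta_j=\xi_j$ with probability $1/\xi_j$, and $\zeta_j=0$ otherwise. Then

$$\mathbb E\zeta=1,\qquad\mathbb E\zeta^2\le C_*,\qquad\mathbb E[s\zeta]\ge c_* .$$

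Under hypothesis $\sigma\in\{\pm1\}$, let $P(x_j)\propto\zeta_j$ and $Q\propto w_uP$, and give $x_j$ the label $y_j=\sigma s_ju_j$. Then

$$\sigma\theta=\frac{\sum_j\zeta_js_j(a_ju_j+\gamma)}{\sum_j\zeta_j(a_j+\gamma u_j)}.$$

The numerator has mean at least $c_*\gamma K$ and variance at most $C_*K$. Since $K\gamma^2\ge C_1$ and $\gamma\le1$, Chebyshev's inequality shows that, with probability at least $0.95$,

$$K/2\le\sum_j\zeta_j\le2K\qquad\text{and}\qquad\sigma\theta\ge c_*\gamma/4. \tag{6}$$

**A Poisson experiment.** At $x_j$, generate a Poisson number of events with mean $\nu\zeta_j$. Each event is independently a *probe* with probability $\eta=n/(n+N)$, and otherwise a source point carrying the label $y_j$. A probe is accepted with probability $w_u(x_j)/2$. All events and their marks are observed.

Given the parameters, the source points and the accepted probes form independent Poisson samples from the source and from $Q$. On (6), their expected sizes are at least $C_2N/2$ and $C_2n/(4F)$. So with probability at least $0.95$ they contain samples of sizes $N$ and $n$, to which we apply $\hat\sigma$. This gives a test of $\sigma$ with error at most $0.1+4R/(c_*\gamma)$ under either hypothesis.

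It suffices to show that the two laws of the experiment are within total variation $1/2$. Every test then has average error at least $1/4$, and $R\ge c\gamma$ follows.

**Comparing the laws.** Use the squared Hellinger distance $\mathsf H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$ and the divergence $\mathsf T(\mu,\mu')=\sum(\mu-\mu')^2/(\mu+\mu')$. They satisfy $\mathsf H^2\le\mathsf T\le2\mathsf H^2$.

Observations at different atoms are independent, so fix one atom. Let $\mu_{k,z}$ be the law of the marks, given that there are $k$ events and that $uy=z$. Under this conditioning, each of $u$ and $y$ is a fair sign. A single mark involves only one of them, so $\mu_{k,+}=\mu_{k,-}$ for $k\le1$.

Given $y$, changing $z$ changes only the acceptance probability. It moves by $\gamma$ and stays in $[1/(2F),1/2]$. Convexity and subadditivity of $\mathsf H^2$ give

$$\mathsf T(\mu_{k,+},\mu_{k,-})\le Ck\eta\gamma^2 .$$

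Put $\pi_k=\mathbb E\,\mathrm{Po}_k(\nu\zeta)$ and $d_k=\mathbb E[s\,\mathrm{Po}_k(\nu\zeta)]$, so that $|d_k|\le\pi_k$. Recall that $uy=\sigma s$. On outcomes with $k$ events, the two laws have sum $\pi_k(\mu_{k,+}+\mu_{k,-})$ and difference $d_k(\mu_{k,+}-\mu_{k,-})$. Moreover $kd_k=\nu\,\mathbb E[s\,\mathrm{Po}_{k-1}(\nu\xi)]$. By Lemma 6, their divergence $\mathsf T$ equals

$$\sum_{k\ge2}\frac{d_k^2}{\pi_k}\,\mathsf T(\mu_{k,+},\mu_{k,-})\le C\eta\gamma^2\sum_{k\ge2}k|d_k|\le C\eta\gamma^2\nu e^{-L}.$$

Summing over the $K$ atoms gives $\mathsf H^2\le CC_2\,n\gamma^2e^{-L}$, which is at most $1/4$ for large $C_3$. Total variation is at most $\mathsf H$. □

### A.3 Proof of Theorem 1(ii)

We use a standard fact. Given $K$ points of $[0,1]^d$ separated by $cK^{-1/d}$, any values bounded by $K^{-b}$ can be interpolated by a sum of disjoint smooth bumps with $\|\cdot\|_\beta\le C$. Constants in this subsection depend only on $\beta$ and $d$.

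**The parametric term.** Let $P=Q$ be a point mass, with $\mathbb EY=\pm cN^{-1/2}$. Le Cam's two-point bound gives $R\ge cN^{-1/2}$. Next let $P$ be uniform on two opposite corners with opposite labels, and let $Q$ give the first corner mass $1/2\pm cn^{-1/2}$. This gives $R\ge cn^{-1/2}$.

These bounds suffice if $b\ge1/2$ or if $N$ is bounded. Assume from now on that $b<1/2$ and that $N$ is large.

**The case $n\le N$.** The class $\mathcal W=\{w:\ 1/2\le w\le1,\ \|w\|_\beta\le1\}$ is convex, and its normalized ratios have $\|f\|_\beta\le2$. It $\gamma$-shatters $K$ points with $\gamma=cK^{-b}$.

Take $K=\lceil2C_1N\log\Lambda\rceil$. Then $n\gamma^2\le mN^{-2b}$, and $K\gamma^2\ge C_1$ for large $N$. The proof of Theorem 4 gives $R\ge c(N\log\Lambda)^{-b}$.

**The case $n>N$.** Here $\log\Lambda\ge(1-2b)\log N$. So it suffices to prove $R\ge c(N\log N)^{-b}$, and we do this with $Q$ fixed and known.

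Let $L=\lceil2\log N\rceil$, $K=100NL$, $\nu=N/K$, and $\delta=K^{-b}/2$. Place $K$ points $x_j$ on a grid in $[0,1/3]^d$, and let $x_0=(1,\dots,1)$. Draw $(\xi_j,s_j)$ i.i.d. from Lemma 6, and put $W=K+\sum_j\xi_j$. Define

$$P(x_0)=\frac KW,\qquad P(x_j)=\frac{\xi_j}W,\qquad Q(x_0)=1-\delta,\qquad Q(x_j)=\frac\delta K .$$

Under hypothesis $\sigma$, the label at $x_j$ is $\sigma s_j$. Labels at $x_0$ are fair signs.

With probability at least $0.95$ we have $W\le CK$ and $\sigma\theta=\delta K^{-1}\sum_js_j\ge c_*\delta/2$. On this event $f(x_0)\le C$ and $0\le f(x_j)\le C\delta$. Small bumps at the $x_j$ and one bump of fixed width at $x_0$ then extend $f$ with $\|f\|_\beta\le\lambda_0$.

Observe Poisson numbers of labeled points, with mean $\nu\xi_j$ at $x_j$ and mean $\nu K$ at $x_0$. The total mean is at least $2N$, so with probability at least $0.95$ these contain a source sample of size $N$. The target sample can be simulated.

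At each $x_j$, the total variation between the hypotheses is $\sum_{k\ge1}|\mathbb E[s\,\mathrm{Po}_k(\nu\xi)]|\le e^{-L}$. At $x_0$ it is zero. The total is at most $Ke^{-L}\le1/2$. The testing argument of Section A.2 gives $R\ge c\delta$. □

## B PROOF OF PROPOSITION 1

Let $K=\lceil C'n\varepsilon^2\log n\rceil$ with $C'$ large, and let $\delta=K^{-b}/2$. For small enough $c$, the assumptions on $\varepsilon$ give $\delta\le\varepsilon$ and $K\le n$.

Let $P$ be uniform on $2K$ grid points $x_j^\pm$. For independent fair signs $u_j$, set

$$f(x_j^\pm)=1\pm\delta u_j,\qquad g(x_j^\pm)=\pm u_j .$$

These distributions belong to the model, and $\mathbb E_Q\,g=\delta$. Put $v_j=(\hat f(x_j^+)-\hat f(x_j^-))/(2K)$. Then

$$\mathbb E_P\,g\hat f=\sum_ju_jv_j,\qquad\sum_j|v_j|\le\|\hat f-f\|_{1,P}+\delta .$$

By Markov's inequality, $\sum_j|v_j|\le5\varepsilon$ with probability at least $3/4$.

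Let $D_j$ be the number of target points at $x_j^+$ minus the number at $x_j^-$. Given the unlabeled data, $u_j$ has mean $\tanh(D_j\operatorname{artanh}\delta)$, which is at most $\delta|D_j|$ in absolute value. By Bernstein's inequality, with probability at least $3/4$,

$$\max_j|D_j|\le\frac{n\delta}K+C\sqrt{\frac{n\log n}K}+C\log n\le\frac1{10\varepsilon}.$$

When both events hold, the conditional mean of $\mathbb E_P\,g\hat f$ given the unlabeled data and $\hat f$ is at most $\delta/2$. By Jensen's inequality, the expected error averaged over $u$ is at least $\delta/4$. The same bound then holds for some fixed $u$. □

## C PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* The excess risk is at most twice the supremum in Theorem 3. Write

$$wl=\tfrac F4\big[(w/F+l)^2-(w/F-l)^2\big].$$

The contraction inequality gives $\mathfrak R_k(\mathcal{WL},P)\le4\mathfrak R_k(\mathcal W,P)+4F\mathfrak R_k(\mathcal L,P)$. For a VC class, $\mathfrak R_k(\mathcal L,\cdot)\le C\sqrt{V/k}$. This proves the first claim.

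Under Assumption 1, let $\mathcal W$ be the nonnegative functions with $\|w\|_\beta\le\lambda$. Use the Taylor decomposition in the proof of Lemma 3, without blocks. Cauchy–Schwarz over the cells of each level gives, for every $J$,

$$\mathfrak R_k(\mathcal W,P)\le C2^{-J\beta}+C\sum_{j\le J}2^{-j\beta}\sqrt{2^{jd}/k}.$$

Take $2^{Jd}\asymp k$. □

*Proof of Corollary 2.* By [20], a class bounded by 1 has $L_2(\mu)$ metric entropy at most $C\,\mathrm{fat}_{c\gamma}\log(2/\gamma)$ at scale $\gamma$, for every probability measure $\mu$. For $p'>\max(p,2)$ this is $O(\gamma^{-p'})$. Dudley's entropy bound then gives $\sup_P\mathfrak R_k(\mathcal W,P)=O(k^{-1/p'})$, and Theorem 3 gives the upper bound. For $p=\infty$ the upper bound is trivial.

Taking $P$ to be a point mass gives the lower bound $cN^{-1/2}$. If $2<p'<p$, there are arbitrarily small $\gamma$ for which $K=\lfloor\gamma^{-p'}\rfloor$ points are $\gamma$-shattered. Theorem 4 applies with $n=N=\lfloor cK/\log K\rfloor$. Along this sequence, $\mathcal R_{\mathcal W}(N,N)\ge c(N\log N)^{-1/p'}$. □
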